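\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\ii}{\mathbf{i}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{A short proof of the singular value distribution and asymptotic inertia of symmetrized Toeplitz sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the rows of a real Toeplitz matrix makes it symmetric. For a Lebesgue integrable generating function $f$ with real Fourier coefficients, Hon, Mursaleen, and Serra-Capizzano showed that the singular values of the resulting $n\times n$ matrices are distributed as $|f|$ and that, if $f$ is nonzero almost everywhere, the numbers of positive and negative eigenvalues differ by $o(n)$. We derive both statements from one inequality, which compares the eigenvalues directly with the values of $f$. The proof uses only the spectral theorem for symmetric matrices and the $L^1$ convergence of Fej\'er means. It needs no distribution theorem for Toeplitz or Hankel matrices and no matrix perturbation theory.
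\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep inertia \sep Fej\'er means

\MSC[] 15B05 \sep 15A18 \sep 47B35
\end{keyword}

\end{frontmatter}

\section{Introduction}

The spectra of large Toeplitz matrices $T_n[f]$ are governed by the generating function $f$. For bounded $f$, this is the content of Szeg\H{o}'s theorem \cite{GS} on the eigenvalues, when $f$ is real-valued, and of the theorem of Avram \cite{Avram} and Parter \cite{Parter} on the singular values. Both were extended to $L^2$ by Tyrtyshnikov \cite{Tyr}, and to $L^1$ by Zamarashkin and Tyrtyshnikov \cite{ZT} and by Tilli \cite{Tilli}. A modern account, within the theory of Generalized Locally Toeplitz (GLT) sequences, is given in \cite{GSbook}.

In order to solve real nonsymmetric Toeplitz systems by MINRES, Pestana and Wathen \cite{PW} replaced $T_n[f]$ by the symmetric matrix $Y_nT_n[f]$, where $Y_n$ is the anti-identity. For $f\in L^1([-\pi,\pi])$ with real Fourier coefficients, Hon, Mursaleen, and Serra-Capizzano \cite[Theorem 4.1]{HMS} proved that the singular values of $Y_nT_n[f]$ are distributed as $|f|$, and that the numbers of positive and negative eigenvalues differ by $o(n)$ when $f\neq0$ almost everywhere. Ferrari et al.\ \cite{Ferrari} and Mazza and Pestana \cite{MP} identified the eigenvalue distribution as $\pm|f|$. Localization results were later obtained in \cite{Barbarino}.

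The shortest earlier argument known to us is that of \cite{HMS,Ferrari}. It splits $Y_nT_n[f]$ into blocks, separately for even and odd $n$. The off-diagonal blocks are handled by the $L^1$ Avram--Parter theorem, and the diagonal blocks by the theorem of Fasino and Tilli \cite{FT} on Hankel matrices (see \cite{GS26} for a recent GLT proof). The pieces are then joined by interlacing or by approximating classes of sequences. The proof in \cite{MP} relies on block GLT theory.

In this note we prove the theorem of \cite{HMS} in full, without any of these ingredients. Its first assertion is equivalent to the $L^1$ Avram--Parter theorem for real Toeplitz matrices, so that result is proved here as well, rather than quoted. We use the eigenvectors to define a joint law for an eigenvalue $\Lambda$ and a rotated value $Z$ of $f$. One computation shows that $Z$ and $\Lambda$ are close. Comparing their moduli gives the singular value distribution, and comparing their signs gives the inertia.

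Two known ideas lie behind the argument. The weights given by the eigenvectors are those used to prove the inequalities of Berezin \cite{Berezin} and Lieb \cite{Lieb}, which yield Szeg\H{o}-type theorems for real symbols; see Camper and Mitkovski \cite{CM} for a recent treatment. The computation adapts a standard solution of the exercise that integrable random variables with $\E[X|Y]=Y$ and $\E[Y|X]=X$ coincide \cite[Exercise E9.2]{Williams}: one tests $X-Y$ against a bounded monotone function. Our contribution is to combine the two while keeping track of a complex phase, which is what detects the signs of the eigenvalues.

\section{Preliminaries on Toeplitz matrices}

We write $d\mu=d\theta/2\pi$, and all integrals are over $[-\pi,\pi]$. From now on $f\in L^1([-\pi,\pi])$, and its Fourier coefficients
\[
a_k=\int f(\theta)e^{-\ii k\theta}\,d\mu,\qquad k\in\mathbb{Z},
\]
are real. Let $T_n[f]=[a_{r-s}]_{r,s=1}^n$ and $Y_n=[\delta_{r+s,n+1}]_{r,s=1}^n$. Then
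\begin{equation}\label{eq:H}
H_n:=Y_nT_n[f]=[a_{n+1-r-s}]_{r,s=1}^n
\end{equation}
is real symmetric. The numbers of positive and negative eigenvalues of a real symmetric matrix $A$ are denoted by $n^+(A)$ and $n^-(A)$.

\begin{definition}
For $n\times n$ matrices $A_n$ with singular values $\sigma_j(A_n)$, the notation $\{A_n\}_n\sim_\sigma f$ means that
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\sigma_j(A_n))=\int F(|f|)\,d\mu
\]
for all $F\in C_c(\mathbb{R})$, the continuous functions with compact support. The function $f$ is \emph{sparsely vanishing} if $\mu\{f=0\}=0$.
\end{definition}

The only limit theorem that we quote is the following textbook result.

\begin{theorem}[Fej\'er's theorem in $L^1$ {\cite[Section I.2]{Katznelson}}]\label{thm:fejer}
Let
\[
f_n(\theta)=\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)a_ke^{\ii k\theta},\qquad \varepsilon_n=\int|f-f_n|\,d\mu .
\]
Then $\varepsilon_n\to0$ as $n\to\infty$.
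\end{theorem}

\section{Preliminaries on matrix analysis}

Let $x_1,\dots,x_n$ be real orthonormal eigenvectors of $H_n$, with eigenvalues $\lambda_1,\dots,\lambda_n$. We suppress their dependence on $n$ and set
\[
v(\theta)=\big[e^{\ii(r-\frac{n+1}{2})\theta}\big]_{r=1}^n,\qquad p_j(\theta)=x_j^Tv(\theta).
\]

\begin{lemma}\label{lem:identities}
For every $j$ and every $\theta$,
\begin{align}
\int|p_j|^2\,d\mu&=1, & \sum_{j=1}^n|p_j(\theta)|^2&=n,\label{eq:marginals}\\
\int fp_j^2\,d\mu&=\lambda_j, & \sum_{j=1}^n\lambda_j\overline{p_j(\theta)}^{\,2}&=nf_n(\theta).\label{eq:means}
\end{align}
Moreover,
\begin{equation}\label{eq:phase}
\int\Big|\sum_{j=1}^np_j^2\Big|\,d\mu\le\sqrt n .
\end{equation}
\end{lemma}

\begin{proof}
Entrywise, $\int vv^*\,d\mu=I_n$ and $\int f\,vv^T\,d\mu=H_n$. Multiplying by $x_j^T$ and $x_j$ gives the two identities on the left. Since $\sum_jx_jx_j^T=I_n$ and $\sum_j\lambda_jx_jx_j^T=H_n$, the two sums on the right are $v^*v=n$ and
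\[
\bar v^TH_n\bar v=\sum_{r,s=1}^na_{n+1-r-s}\,e^{\ii(n+1-r-s)\theta}=nf_n(\theta).
\]
Finally, $\sum_jp_j^2=v^Tv=\sum_{r=1}^n e^{\ii(2r-n-1)\theta}$ has norm $\sqrt n$ in $L^2(\mu)$, and \eqref{eq:phase} follows by the Cauchy--Schwarz inequality.
\end{proof}

For $z\in\mathbb{C}$ let $\sgn z=z/|z|$, with $\sgn0=0$. Given $R>0$, we put
\[
\tau(z)=\frac{z}{\max\{|z|,R\}} .
\]
Thus $|\tau|\le1$, and $\tau(uz)=u\tau(z)$ whenever $|u|=1$. The next lemma is the usual inequality for the projection onto a convex set \cite[Chapter 4]{BC}, in the case of a disk.

\begin{lemma}\label{lem:monotone}
For all $z,w\in\mathbb{C}$,
\[
R\,|\tau(z)-\tau(w)|^2\le\re\Big[(z-w)\overline{(\tau(z)-\tau(w))}\Big].
\]
\end{lemma}

\begin{proof}
Either $z-R\tau(z)=0$, or it is a positive multiple of $\tau(z)$ and $|\tau(z)|=1\ge|\tau(w)|$. In both cases $\re\big[(z-R\tau(z))\overline{(\tau(z)-\tau(w))}\big]\ge0$. Add the same inequality with $z$ and $w$ exchanged.
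\end{proof}

\section{Main results}

We first prove the theorem of Hon, Mursaleen, and Serra-Capizzano. Two complements, which the proof does not use, close the section.

\begin{theorem}\label{thm:main}
Let $f\in L^1([-\pi,\pi])$ have real Fourier coefficients. Then $H_n=Y_nT_n[f]$ is real symmetric and
\[
\{H_n\}_n\sim_\sigma f .
\]
If in addition $f$ is sparsely vanishing, then
\[
|n^+(H_n)-n^-(H_n)|=o(n).
\]
\end{theorem}

\begin{proof}
Symmetry was noted in \eqref{eq:H}. For a function $X$ of the pair $(j,\theta)$, define
\[
\E X=\frac1n\sum_{j=1}^n\int X(j,\theta)\,|p_j(\theta)|^2\,d\mu .
\]
By \eqref{eq:marginals}, this is the expectation for a probability measure under which $j$ is uniform on $\{1,\dots,n\}$ and $\theta$ is uniform on $[-\pi,\pi]$. Consider the integrable random variables
\[
\Lambda=\lambda_j,\qquad Z=f(\theta)\,p_j(\theta)\big/\,\overline{p_j(\theta)},
\]
where the quotient is taken to be $1$ at the zeros of $p_j$. Note that $|Z|=|f(\theta)|$.

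Fix $R>0$. By \eqref{eq:marginals} and \eqref{eq:means},
\begin{align*}
\E\big[(Z-\Lambda)\overline{\tau(\Lambda)}\big]
&=\frac1n\sum_{j=1}^n\tau(\lambda_j)\int\big(fp_j^2-\lambda_j|p_j|^2\big)\,d\mu=0,\\
\E\big[(Z-\Lambda)\overline{\tau(Z)}\big]
&=\frac1n\int\overline{\tau(f)}\sum_{j=1}^n\big(f|p_j|^2-\lambda_j\overline{p_j}^{\,2}\big)\,d\mu
=\int\overline{\tau(f)}\,(f-f_n)\,d\mu .
\end{align*}
Subtracting and applying Lemma \ref{lem:monotone}, we obtain
\begin{equation}\label{eq:key}
\E\,|\tau(Z)-\tau(\Lambda)|^2\le\frac{\varepsilon_n}{R}.
\end{equation}
The right-hand side tends to $0$ by Theorem \ref{thm:fejer}.

\medskip
\noindent\textbf{Proof of the first part}\\
Let $G\in C_c(\mathbb{C})$, and choose $R$ so that $G(z)=0$ for $|z|\ge R$. Then $G(z)=G(R\tau(z))$ for all $z$. Since $G$ is bounded and uniformly continuous, for each $\delta>0$ there is a constant $C$ such that
\[
|G(z)-G(w)|\le\delta+C|\tau(z)-\tau(w)|^2,\qquad z,w\in\mathbb{C}.
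\]
Hence \eqref{eq:key} gives
\begin{equation}\label{eq:test}
\E\,G(\Lambda)-\E\,G(Z)\to0\qquad\text{as }n\to\infty.
\end{equation}
For $G(z)=F(|z|)$ with $F\in C_c(\mathbb{R})$, the two terms are $\frac1n\sum_jF(|\lambda_j|)$ and $\int F(|f|)\,d\mu$. As the $|\lambda_j|$ are the singular values of $H_n$, this says that $\{H_n\}_n\sim_\sigma f$.

\medskip
\noindent\textbf{Proof of the second part}\\
By the definition of $\E$ and by \eqref{eq:phase},
\[
\E\sgn\Lambda=\frac{n^+(H_n)-n^-(H_n)}{n},\qquad
|\E\sgn Z|=\frac1n\Big|\int\sgn(f)\sum_{j=1}^np_j^2\,d\mu\Big|\le\frac1{\sqrt n}.
\]
Let $R>0$ be arbitrary. Where $|Z|\ge R$, the number $\tau(Z)=\sgn Z$ has modulus one, so
\[
|\tau(\Lambda)-\sgn\Lambda|\le1-|\tau(\Lambda)|\le|\tau(Z)-\tau(\Lambda)|,
\]
and therefore $|\sgn Z-\sgn\Lambda|\le2|\tau(Z)-\tau(\Lambda)|$. The remaining event has probability $\mu\{|f|<R\}$, and there $|\sgn Z-\sgn\Lambda|\le2$. By \eqref{eq:key} and the Cauchy--Schwarz inequality,
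\begin{equation}\label{eq:bound}
\frac{|n^+(H_n)-n^-(H_n)|}{n}\le\frac1{\sqrt n}+2\sqrt{\frac{\varepsilon_n}{R}}+2\mu\{|f|<R\}.
\end{equation}
Let $n\to\infty$ and then $R\to0$. The upper limit of the left-hand side is at most $2\mu\{f=0\}$, which is zero when $f$ is sparsely vanishing.
\end{proof}

The bound \eqref{eq:bound} holds for every $n$ and every $R>0$, whether or not $f$ is sparsely vanishing. Another choice of $G$ in \eqref{eq:test} recovers the eigenvalue distribution found in \cite{Ferrari,MP}.

\begin{corollary}\label{cor:eig}
Let $f\in L^1([-\pi,\pi])$ have real Fourier coefficients. For every $F\in C_c(\mathbb{R})$,
\[
\lim_{n\to\infty}\frac1n\sum_{j=1}^nF(\lambda_j(H_n))=\int\frac{F(|f|)+F(-|f|)}{2}\,d\mu .
\]
\end{corollary}

\begin{proof}
Put $F_\pm(t)=(F(t)\pm F(-t))/2$ and $G(z)=F_+(|z|)+F_-(|z|)\sgn z$. Then $G=F$ on $\mathbb{R}$, and $G\in C_c(\mathbb{C})$ because $F_-(0)=0$. Furthermore,
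\[
\E\,G(Z)=\int F_+(|f|)\,d\mu+\frac1n\int F_-(|f|)\sgn(f)\sum_{j=1}^np_j^2\,d\mu .
\]
The last term is $O(n^{-1/2})$ by \eqref{eq:phase}, so \eqref{eq:test} gives the claim.
\end{proof}

It is also observed in \cite{HMS} that $o(n)$ improves to $O(1)$ for a nonzero trigonometric polynomial. For completeness we give a direct proof, by a classical type of argument for Hankel forms (cf.\ \cite{Iohvidov}).

\begin{proposition}\label{prop:poly}
Let $f(\theta)=\sum_{|k|\le d}a_ke^{\ii k\theta}$ have real coefficients, with $a_d$ and $a_{-d}$ not both zero. Then $|n^+(H_n)-n^-(H_n)|\le d+1$ for every $n$.
\end{proposition}

\begin{proof}
Passing to the similar matrix $Y_nH_nY_n$ exchanges $a_k$ and $a_{-k}$, so we may assume $a_d\ne0$. We may also assume $m=n-d\ge1$. By \eqref{eq:H}, the leading $m\times m$ block $B$ of $H_n$ has $a_d$ on its antidiagonal and zeros above it. The symmetric matrices $(1-t)B+ta_dY_m$, $0\le t\le1$, have the same form, so they are nonsingular and share the inertia of $a_dY_m$. Thus $n^\pm(B)\ge\lfloor m/2\rfloor$. By Cauchy interlacing $n^\pm(H_n)\ge\lfloor m/2\rfloor$, and these two numbers differ by at most $n-2\lfloor m/2\rfloor\le d+1$.
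\end{proof}

\section{Examples}

The case $f=1$, where $H_n=Y_n$, shows the role of the phase in $Z$. An eigenvector with $\lambda_j=1$ is symmetric about its midpoint, so $p_j$ is real. An eigenvector with $\lambda_j=-1$ is skew-symmetric, so $p_j$ is purely imaginary. In both cases $p_j/\overline{p_j}=\lambda_j$ away from the zeros of $p_j$. Hence $Z=\Lambda$ almost surely, in agreement with \eqref{eq:key} and $\varepsilon_n=0$.

The constant in Proposition \ref{prop:poly} is attained for every $d$. Take $a_k=1/(d+1-k)$ for $|k|\le d$, and $n=d+1$. Then $H_n=[1/(r+s-1)]_{r,s=1}^n$ is the Hilbert matrix, which is positive definite, so $n^+(H_n)-n^-(H_n)=d+1$.

\section{Conclusions}

For integrable $f$ with real Fourier coefficients, the single estimate \eqref{eq:key} gives the singular value and eigenvalue distributions of $\{Y_nT_n[f]\}_n$. When $f$ is sparsely vanishing, it also gives the asymptotic balance between positive and negative eigenvalues. The argument treats all $n$ alike and works with $f$ itself, with no reduction to polynomial or bounded generating functions.

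\begin{thebibliography}{99}

\bibitem{Avram} F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, Probab. Theory Related Fields 79 (1988) 37--45.

\bibitem{Barbarino} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano, P. Vassalos, Spectral properties of flipped Toeplitz matrices, arXiv:2312.06170.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

\bibitem{Berezin} F. A. Berezin, Covariant and contravariant symbols of operators, Math. USSR-Izv. 6 (1972) 1117--1151.

\bibitem{CM} T. Camper, M. Mitkovski, A semi-classical Szeg\H{o}-type limit theorem for Toeplitz operators, arXiv:2411.19298.

\bibitem{FT} D. Fasino, P. Tilli, Spectral clustering properties of block multilevel Hankel matrices, Linear Algebra Appl. 306 (2000) 155--163.

\bibitem{Ferrari} P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, S. Serra-Capizzano, The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures, SIAM J. Matrix Anal. Appl. 40 (2019) 1066--1086; arXiv:1810.03326.

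\bibitem{GSbook} C. Garoni, S. Serra-Capizzano, Generalized Locally Toeplitz Sequences: Theory and Applications, Vol. I, Springer, Cham, 2017.

\bibitem{GS26} C. Garoni, S. Serra-Capizzano, Block Jacobi/Gauss-Seidel preconditioning for GLT sequences, and GLH sequences, arXiv:2606.01888.

\bibitem{GS} U. Grenander, G. Szeg\H{o}, Toeplitz Forms and Their Applications, 2nd ed., Chelsea, New York, 1984.

\bibitem{HMS} S. Hon, M. A. Mursaleen, S. Serra-Capizzano, A note on the spectral distribution of symmetrized Toeplitz sequences, Linear Algebra Appl. 579 (2019) 32--50; arXiv:1810.02807.

\bibitem{Iohvidov} I. S. Iohvidov, Hankel and Toeplitz Matrices and Forms: Algebraic Theory, Birkh\"auser, Boston, 1982.

\bibitem{Katznelson} Y. Katznelson, An Introduction to Harmonic Analysis, 3rd ed., Cambridge University Press, Cambridge, 2004.

\bibitem{Lieb} E. H. Lieb, The classical limit of quantum spin systems, Comm. Math. Phys. 31 (1973) 327--340.

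\bibitem{MP} M. Mazza, J. Pestana, Spectral properties of flipped Toeplitz matrices and related preconditioning, BIT 59 (2019) 463--482.

\bibitem{Parter} S. V. Parter, On the distribution of the singular values of Toeplitz matrices, Linear Algebra Appl. 80 (1986) 115--130.

\bibitem{PW} J. Pestana, A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, SIAM J. Matrix Anal. Appl. 36 (2015) 273--288.

\bibitem{Tilli} P. Tilli, A note on the spectral distribution of Toeplitz matrices, Linear Multilinear Algebra 45 (1998) 147--159.

\bibitem{Tyr} E. E. Tyrtyshnikov, A unifying approach to some old and new theorems on distribution and clustering, Linear Algebra Appl. 232 (1996) 1--43.

\bibitem{Williams} D. Williams, Probability with Martingales, Cambridge University Press, Cambridge, 1991.

\bibitem{ZT} N. L. Zamarashkin, E. E. Tyrtyshnikov, Distribution of the eigenvalues and singular numbers of Toeplitz matrices under weakened requirements on the generating function, Mat. Sb. 188 (8) (1997) 83--92.

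\end{thebibliography}

\end{document}
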